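# The Price of a Single Pass in Hierarchical Dissipativity Analysis of Reciprocal Epidemic Networks with Diagonal Supply Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A large spreading network can be certified stable from the bottom up: each group reports a supply rate to its parent and never revises it. We ask how much of the true stability region such a single pass must give up, however the reports are chosen. We answer this for networked SIS epidemics with reciprocal (symmetric) transmission rates, diagonal quadratic supply rates, and deterministic reporting rules. With hindsight, these supply rates certify every network with reproduction number $R_0<1$. In a single pass, the best possible guarantee is $R_0<1/\Pi$. On the complete $b$-ary hierarchy of depth $h$, we prove that
$$\Pi=\frac{b-1}{b+2\sqrt b}\,h+O(\log (2h)),$$
and that $\Pi\to h$ as $b\to\infty$. The upper bound is achieved by an explicit rule that solves one convex program per group. For two-level designs with fixed intra-group interactions, we find the exact worst-case factor by which inter-group interactions must be reduced. Finally, we show that sparse non-diagonal supply rates remove almost all of the loss, and that without reciprocity the loss is unbounded already on four nodes.

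**Index Terms**—Dissipativity, Spreading Processes, Hierarchical Networked Systems, Conservatism, Online Algorithms.

## I. Introduction

Epidemics spread over populations that are organized in levels, such as households, districts and regions. In the networked Susceptible-Infected-Susceptible (SIS) model, stability of the infection-free state is governed by a spectral radius, the reproduction number $R_0$ [1]. This number depends on all levels at once. Dissipativity theory [2] offers a modular alternative, in which each part of the network is represented by a supply rate.

She and Hale [3] introduced this approach for composite SIS networks. Welikala, Lin and Antsaklis [4] developed it into an analysis and design method that proceeds from nodes to groups to the network, and they anticipate further levels. A central feature of their method is that it never iterates between levels. Its implementation uses diagonal supply rates, and each level enforces necessary conditions intended to keep the next level feasible. The same principle is applied to linear networks in [5].

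This raises a question that [4] does not ask. A group must fix its supply rate before it learns which of its nodes have contacts elsewhere. *Can a sufficiently good local rule make up for this, and if not, how much is lost?*

Propagating quadratic constraints up a hierarchy goes back to Safonov [6]. Its trade-off between conservatism and computation is studied in [7], and accumulation of conservatism is discussed in [8] for gain and phase bounds. Iterative methods [9] instead renegotiate the supply rates. Closest in spirit is the work of Peng and Liu [10], who characterize what any sound test can conclude from a prescribed report, and which additional information is most useful. To our knowledge, none of these works bounds the loss of the best multi-level reporting rule in terms of the depth.

We show that the question is an online load balancing problem with semidefinite constraints. Logarithmic ratios are familiar in that field, both for scheduling [11], [12] and for semidefinite covering [13]. We borrow two ideas from it: nested sets of increasingly loaded nodes [11], and node prices that rise with load [12]. Obtaining the sharp constant requires a new price update and a new family of hard networks.

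Our contributions are as follows. Items 1–3 concern reciprocal networks, diagonal supply rates and deterministic rules.

1. On the complete $b$-ary hierarchy of depth $h$, the best single pass loses a factor $\kappa(b)h+O(\log(2h))$ in $R_0$, where $\kappa(b)=(b-1)/(b+2\sqrt b)$. For fixed $h$ and $b\to\infty$, the factor tends to $h$ (Th. 1).
2. On any hierarchy with $n$ nodes, the factor is at most $\frac1\pi\ln n+O(\ln\ln n)$ (Prop. 2). Asymptotically, this is within 7% of what binary hierarchies force.
3. For two levels with fixed intra-group interactions, we give closed-form reports that are worst-case optimal for every pair of groups at once (Th. 2).
4. Both restrictions matter. Allowing $O(h^2/\epsilon^2)$ off-diagonal entries per node lowers the factor to $e^{\epsilon}$ (Prop. 4), and dropping reciprocity makes it infinite (Prop. 5).

Section II collects preliminaries and Section III formulates the problem. Section IV proves the main result, and Section V treats further design considerations. Section VI evaluates the bounds, and Section VII concludes.

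## II. Preliminaries

### A. Notations

We write $\mathbb N_n\triangleq\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for a coordinate vector. The symbols $\ge$ and $>$ are entrywise, while $\succeq$ and $\succ$ denote the semidefinite order. The Euclidean and spectral norms are $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $\mathcal H(A)\triangleq A+A^\top$. For real $b\ge1$,
$$\kappa(b)\triangleq\frac{b-1}{b+2\sqrt b}.$$

### B. Dissipativity

A system with input $u$ and state (and output) $x$ is *dissipative* under a supply rate $S(u,x)$ if some continuously differentiable, positive definite $V(x)$ satisfies $\dot V\le S(u,x)$ along all admissible trajectories.

### C. Nonnegative Matrices

We use the following standard facts [14]. If $0\le A\le B$, then $\rho(A)\le\rho(B)$, and $\rho(A)$ is an eigenvalue of $A$. The largest eigenvalue of a symmetric matrix with nonnegative off-diagonal entries has a nonnegative eigenvector. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

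Moreover, if $A=A^\top\ge0$ and $y>0$, then
$$\operatorname{diag}\big([(Ay)_i/y_i]_i\big)\succeq A,\tag{1}$$
because the quadratic form of the difference is $\frac12\sum_{i,j}A_{ij}y_iy_j(x_i/y_i-x_j/y_j)^2$.

## III. Problem Formulation

### A. Spreading Network Model

As in [4], node $i\in\mathbb N_n$, where $n\ge2$, has an infected proportion $x_i\in[0,1]$ that follows
$$\dot x_i=-\gamma_i(t)x_i+(1-x_i)u_i,\qquad u=Mx+w.\tag{2}$$
Here $M\ge0$ is the transmission matrix and $w\ge0$ is a disturbance. The recovery rate $\gamma_i(t)$ varies in a known interval, whose lower endpoint we denote by $\gamma_i>0$. Define
$$\Gamma\triangleq\operatorname{diag}([\gamma_i]_i),\qquad K\triangleq\Gamma^{-1/2}M\Gamma^{-1/2},\qquad R_0\triangleq\rho(K).$$
The recovery intervals are fixed throughout, and our bounds on the price do not depend on them. Except in Prop. 5, we make the following assumption.

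**Assumption 1.** The network is *reciprocal*, i.e., $M=M^\top$.

### B. Hierarchical Certificates

A *hierarchy* $\mathcal T$ of depth $h$ is a sequence of nested partitions of $\mathbb N_n$ into *groups*. Level $0$ consists of the single nodes, and level $h$ is the whole network. We write $M=M_1+\dots+M_h$, where $M_k$ holds the entries $(i,j)$ for which $k$ is the lowest positive level at which $i$ and $j$ share a group. Likewise, $K=K_1+\dots+K_h$. The setting of [4] has $h=2$.

The *complete $b$-ary hierarchy* $\mathcal T_{b,h}$ has the $n=b^h$ nodes $(i_1,\dots,i_h)\in\mathbb N_b^h$. A level-$k$ group is obtained by fixing $i_{k+1},\dots,i_h$.

**Definition 1.** A *diagonal certificate* is a family of supply rates
$$S_{k,i}(u,x)=X^{11}_{k,i}u^2+2X^{12}_{k,i}ux+X^{22}_{k,i}x^2,\qquad 0\le k\le h,\ i\in\mathbb N_n,$$
with all $X^{11}_{k,i}\ge0$ and all $X^{22}_{h,i}<0$, such that:

1. each node $i$ is dissipative under $S_{0,i}$;
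2. for each $k\in\mathbb N_h$, there are multipliers $p_{k,i}>0$, constant on each level-$(k-1)$ group, with
$$\sum_i p_{k,i}S_{k-1,i}\big((M_kx)_i+u_i,\,x_i\big)\le\sum_iS_{k,i}(u_i,x_i),\quad\forall x,u\ge0.\tag{3}$$

Condition (3) splits into one inequality for each level-$k$ group $g$. By induction, $g$ is dissipative under $\sum_{i\in g}S_{k,i}$. At level $h$, this gives asymptotic stability of the infection-free state and a finite $L_2$ gain from $w$ to $x$.

**Remark 1.** For diagonal supply rates, the linear matrix inequalities (LMIs) $\Phi>0$ of [4] imply (3) by a Schur complement. Our lower bounds therefore cover them for every choice of local objectives and local constraints. They remain valid if mesh stability is also demanded. Our upper bounds concern dissipativity only.

### C. The Single-Pass Problem

**Definition 2.** A *one-pass rule* deterministically selects the supply rates of each group from the entries of $M$ inside that group. It may also use the hierarchy and the recovery intervals. It *certifies* a network if the selected rates form a diagonal certificate.

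No limit is placed on the computation that a rule performs.

**Problem 1.** Determine the *price* $\Pi(\mathcal T)$, defined as the infimum of all $P>0$ for which some one-pass rule certifies every reciprocal network on $\mathcal T$ with $R_0<1/P$.

Thus $\Pi(\mathcal T)$ is the safety factor by which all transmission rates must be divided, beyond what stability requires, for a single pass to be sure of success.

## IV. The Price of a Single Pass

### A. From Supply Rates to Loads

We call vectors $\ell_1,\dots,\ell_h\in\mathbb R^n$ *feasible loads* if
$$\operatorname{diag}(\ell_k)\succeq K_k\quad\forall k,\qquad\sum_{k=1}^h\ell_{k,i}<1\quad\forall i.\tag{4}$$
The first condition forces $\ell_k\ge0$. One may read $\ell_{k,i}$ as the fraction of the recovery rate of node $i$ that is spent on level-$k$ contacts.

**Lemma 1.**

(i) Feasible loads yield the diagonal certificate
$$S_{k,i}(u,x)=ux-\gamma_i\Big(1-\sum_{j=1}^{k}\ell_{j,i}\Big)x^2.\tag{5}$$

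(ii) For any diagonal certificate, the *margins* $d_{k,i}\triangleq\sup\{z\ge0:S_{k,i}(z,1)<0\}$ satisfy
$$0<d_{h,i}\le\dots\le d_{0,i}\le\gamma_i,\qquad S_{k,i}(z,1)>0\quad\forall z>d_{k,i},\tag{6}$$
and the loads $\ell_{k,i}\triangleq(d_{k-1,i}-d_{k,i})/\gamma_i$ are feasible. Property (6) does not require As. 1.

*Proof:* (i) With $V=x_i^2/2$, (2) gives $\dot V\le u_ix_i-\gamma_ix_i^2$. With $p_{k,i}=1$, (3) reads $x^\top M_kx\le\sum_i\gamma_i\ell_{k,i}x_i^2$, which follows from (4). Also, $X^{22}_{h,i}<0$ by (4).

(ii) Put $x=\mathbf e_i$ and $u=z\mathbf e_i$ in (3). The left-hand terms of the other nodes are nonnegative, as $X^{11}\ge0$. Hence
$$p_{k,i}S_{k-1,i}\big(z+(M_k)_{ii},1\big)\le S_{k,i}(z,1),\qquad z\ge0.$$
Since $S_{h,i}(0,1)<0$, it follows that $0<d_{h,i}\le\dots\le d_{0,i}$.

Next, let $\gamma_i(t)\equiv\gamma_i$. Every $x\in(0,1)$ is an equilibrium of node $i$ under the input $\gamma_ix/(1-x)$. Dissipativity then gives $S_{0,i}(\gamma_i/(1-x),1)\ge0$, so $d_{0,i}\le\gamma_i$. The convex function $S_{k,i}(\cdot,1)$ vanishes at $d_{k,i}$ and is negative at some smaller point. It is therefore positive beyond $d_{k,i}$, which proves (6).

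Let $\lambda$ be the largest eigenvalue of $M_k-\operatorname{diag}(d_{k-1}-d_k)$, with eigenvector $x\ge0$. Taking $u_i=d_{k,i}x_i$ in (3) gives
$$\sum_ip_{k,i}\,x_i^2\,S_{k-1,i}(d_{k-1,i}+\lambda,1)\le0.$$
By (6), $\lambda\le0$, so $\operatorname{diag}(\ell_k)\succeq K_k$. Finally, $\sum_k\ell_{k,i}=(d_{0,i}-d_{h,i})/\gamma_i<1$. ∎

**Corollary 1.** A diagonal certificate exists if and only if $R_0<1$. Moreover, $\Pi(\mathcal T)\le h$.

*Proof:* Summing (4) gives $K\prec I$. Conversely, let $R_0<1$ and $y=(I-K)^{-1}\mathbf 1>0$. The loads $\ell_{k,i}=(K_ky)_i/y_i$ sum to $1-1/y_i$, so they are feasible by (1). For the last claim, let each level-$k$ group charge every member the spectral radius of its block of $K_k$, which is at most $R_0$. ∎

The first claim is a form of the known diagonal stability of positive systems (see, e.g., [15]). It shows that diagonal supply rates lose nothing when they are chosen with hindsight.

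### B. An Asymptotically Optimal Rule

The vector $y$ in the last proof is unknown during the pass. Our rule replaces it with a vector of *prices* $y_k$ that only increase with the level. Each node also carries a state $\eta\in[0,1]$. For $r,\eta\in[0,1]$, define
$$\phi(r,\eta)\triangleq(1-r)^2+2r(1-r)\eta,\qquad\psi(r,\eta)\triangleq r(1-r)(1-\eta)+r^2\eta.$$
Roughly, a node accepts the scaled load $\phi(r,\eta)$ in exchange for multiplying its price by $1/r$. Its state then becomes $\psi(r,\eta)\in[0,1]$.

**Algorithm 1** (One-pass rule with parameter $P$).

1. Set $y_{0,i}=\eta_{0,i}=1$ for all nodes, and report (5) with $k=0$.
2. For $k=1,\dots,h$, each level-$k$ group $g$ performs Steps 3–5.
3. Select a minimizer $[y_{k,i}]_{i\in g}$ of
$$\begin{aligned}\min_y\ \ &\sum_{i\in g}\int_{y_{k-1,i}}^{y_i}z\,\phi\Big(\frac{y_{k-1,i}}z,\eta_{k-1,i}\Big)dz-\frac P2\sum_{i,j\in g}(K_k)_{ij}y_iy_j\\ \text{Sub. to: }\ &y_{k-1,i}\le y_i\le\sqrt n,\quad\forall i\in g.\end{aligned}\tag{7}$$
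4. Set $r_{k,i}=y_{k-1,i}/y_{k,i}$, $\ \eta_{k,i}=\psi(r_{k,i},\eta_{k-1,i})$, and $\ell_{k,i}=(K_ky_k)_i/y_{k,i}$.
5. Report (5), and pass $(y_{k,i},\eta_{k,i})$ to the parent.

A minimizer exists by compactness. Problem (7) is convex in the variables $y_i^2$. Indeed, $y_iy_j$ is concave in these variables. The derivative of the $i$th integral with respect to $y_i^2$ is $\phi/2$, which is nondecreasing in $y_i$ because $\partial_r\phi=-2[(1-r)(1-\eta)+r\eta]\le0$.

The analysis uses the fact that the state recursion is itself dissipative, with storage function $\eta^2$.

**Lemma 2.** For $r\in(0,1]$ and $\eta\in[0,1]$,
$$1-\psi(r,\eta)=r(1-\eta)+\phi(r,\eta),\tag{8}$$
$$\phi(r,\eta)+\psi(r,\eta)^2-\eta^2\le\kappa(r^{-2}).\tag{9}$$
Moreover, $\tau\mapsto\kappa(e^\tau)$ is increasing and concave on $[0,\infty)$.

*Proof:* Both sides of (8) equal $1-r+r^2+r\eta-2r^2\eta$.

For (9), note that $\kappa(r^{-2})=(1-r^2)/(1+2r)$. Put $\eta_*=r/(1+2r)$, $\delta=\eta-\eta_*$ and $c=r(2r-1)\in[-1,1]$. Substitution gives
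$$\psi=\eta_*+c\delta,\qquad\phi=\kappa(r^{-2})+2r(1-r)\delta,\qquad(1-c)\eta_*=r(1-r).$$
Hence the left side of (9) equals $\kappa(r^{-2})-(1-c^2)\delta^2$.

Finally, with $r=e^{-\tau/2}$, we have $\frac{d}{d\tau}\kappa(e^\tau)=r(1+r+r^2)/(1+2r)^2>0$. The derivative of this expression in $r$ is $(1+3r^2+2r^3)/(1+2r)^3>0$, so it decreases in $\tau$. ∎

**Proposition 1.** Let $\mathcal T$ be any hierarchy with $n$ nodes and depth $h$, and let
$$\Lambda\triangleq h\,\kappa(n^{1/h})+2.$$
If $R_0<1/P$, then Alg. 1 gives $\sum_k\ell_{k,i}<\Lambda/P$ at every node. Consequently, $\Pi(\mathcal T)\le\Lambda$.

*Proof:* By (1), $\operatorname{diag}(\ell_k)\succeq K_k$. The last claim thus follows from the first by taking $P=\Lambda$ and applying Lm. 1. To prove the first, write
$$P\ell_{k,i}=\phi_{k,i}+\xi_{k,i},\qquad\phi_{k,i}\triangleq\phi(r_{k,i},\eta_{k-1,i}).$$
We bound the *regular* loads $\phi_{k,i}$ and the *excess* loads $\xi_{k,i}$ separately.

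*Step 1 (regular loads).* Fix a node and omit its index. We have $\prod_kr_k^{-2}=y_h^2\le n$. Summing (9) and applying Jensen's inequality gives
$$\sum_{k=1}^h\phi_k\le\eta_0^2+\sum_{k=1}^h\kappa(r_k^{-2})\le1+h\,\kappa(n^{1/h}).\tag{10}$$

*Step 2 (excess occurs only at the price cap).* At the minimizer, the partial derivative of the objective in (7) is $-y_{k,i}\xi_{k,i}$.

- If $y_{k,i}>y_{k-1,i}$, this derivative is nonpositive, so $\xi_{k,i}\ge0$.
- If $y_{k,i}=y_{k-1,i}$, then $\phi_{k,i}=0$, so again $\xi_{k,i}\ge0$.
- If $y_{k,i}<\sqrt n$, the derivative is nonnegative, so $\xi_{k,i}=0$.

In particular, $y_{k,i}^2\xi_{k,i}=n\xi_{k,i}\ge0$ in all cases.

*Step 3 (a balance at each node).* Omit the node index again, and define
$$T_k\triangleq P\sum_{j=1}^{k}\ell_jy_j,\qquad W_k\triangleq P\sum_{j=1}^{k}\ell_j(2y_ky_j-y_j^2)-y_k^2.$$
Then $T_0=0$ and $W_0=-1$. As long as $y_k<\sqrt n$, Step 2 gives $T_k=T_{k-1}+\phi_ky_k$, so induction using (8) gives $T_k=(1-\eta_k)y_k$. From the definition,
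$$W_k-W_{k-1}=2T_{k-1}(y_k-y_{k-1})+P\ell_ky_k^2-y_k^2+y_{k-1}^2.$$
Either $y_{k-1}<\sqrt n$ or $y_k=y_{k-1}$. In both cases we may replace $T_{k-1}$ here by $(1-\eta_{k-1})y_{k-1}$. This yields
$$W_k-W_{k-1}=y_k^2\big[P\ell_k+2r_k(1-r_k)(1-\eta_{k-1})-1+r_k^2\big]=y_k^2(P\ell_k-\phi_k)=n\xi_k.$$
Therefore,
$$W_{h,i}=-1+n\sum_k\xi_{k,i}.\tag{11}$$

*Step 4 (the spectral condition).* Let $v\triangleq y_h$. Since $v\ge y_k$ and $K_k\ge0$, we have $(v-y_k)^\top K_k(v-y_k)\ge0$. By symmetry of $K_k$, this reads
$$v^\top K_kv\ge\sum_i\ell_{k,i}\,(2v_iy_{k,i}-y_{k,i}^2).$$
Summing over $k$, we obtain
$$\sum_iW_{h,i}\le Pv^\top Kv-|v|^2\le(PR_0-1)|v|^2<0.$$
By (11), $\sum_{i,k}\xi_{k,i}<1$. All excess loads are nonnegative, so (10) gives $P\sum_k\ell_{k,i}<\Lambda$ for every $i$. ∎

**Remark 2.** If $P>\Lambda$ and $R_0<1/P$, every final margin exceeds $(1-\Lambda/P)\min_i\gamma_i$. The reciprocal of this number then bounds the $L_2$ gain.

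The strict composition LMIs of [4], which need $X^{11}>0$, can then also be met. Add $\epsilon(3+2\max_i\gamma_i^2)^k(u^2+x^2)$ to (5), with $\epsilon>0$ small. Since $|M_k|\le\max_i\gamma_i$, (3) becomes strict for all real $(x,u)\ne0$.

For very deep or unbalanced hierarchies, a second rule gives a bound that does not involve $h$.

**Proposition 2.** Every hierarchy with $n$ nodes satisfies
$$\Pi(\mathcal T)\le\frac{\ln(2\sqrt n\,\ln n)}{\pi/2-1/\ln n}=\frac1\pi\ln n+O(\ln\ln n)\quad(n\to\infty).$$

*Proof:* Let $P$ be the stated bound, let $\theta=\pi/2-1/\ln n>0$, and suppose $R_0<1/P$. Starting from $y(0)=\mathbf 1$, solve $dy/d\tau=\theta PK_ky$ for $\tau\in[k-1,k]$. Each $y_i$ is nondecreasing. Set
$$\ell_{k,i}\triangleq\int_{k-1}^k\frac{(K_ky)_i}{y_i}\,d\tau=\frac1{\theta P}\ln\frac{y_i(k)}{y_i(k-1)}.$$
This defines a one-pass rule, and $\operatorname{diag}(\ell_k)\succeq K_k$ by (1). With $v=y(h)$, the Cauchy–Schwarz inequality gives, at each $\tau$,
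$$v_iv_j\ge y_j\sqrt{v_i^2-y_i^2}+y_i\sqrt{v_j^2-y_j^2}.$$
Multiply by $\theta P(K_k)_{ij}$, sum over $i,j$, and integrate over $\tau\in[0,h]$ to obtain
$$\theta|v|^2>\theta Pv^\top Kv\ge2\sum_i\int_1^{v_i}\sqrt{v_i^2-z^2}\,dz\ge\frac\pi2|v|^2-2\sqrt n\,|v|.$$
Hence $|v|<2\sqrt n\ln n$, and $\sum_k\ell_{k,i}=(\ln v_i)/(\theta P)<1$. ∎

### C. Networks That Defeat Every Rule

On $\mathcal T_{b,h}$, we construct one network $K^\sigma$ for each *target node* $\sigma\in\mathbb N_b^h$. Its links concentrate on the target, while successive levels reveal only one more digit of $\sigma$. Define the $b\times b$ matrices
$$J\triangleq\frac{\mathbf 1\mathbf 1^\top}b,\quad B\triangleq\frac{\mathbf 1\mathbf 1^\top-I}{b-1},\quad E_j\triangleq\mathbf e_{\sigma_j}\mathbf e_{\sigma_j}^\top,\quad\bar E_j\triangleq I-E_j.$$
Fix an integer $q$ with $1\le q<h$, and let $m=h-q$. For $j\in\mathbb N_m$, define
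$$N_j\triangleq E_1\otimes\dots\otimes E_{j-1}\otimes B\otimes J^{\otimes(q-1)}\otimes B\otimes I^{\otimes(m-j)}.\tag{12}$$
We also allow $q=0$, in which case the factor $B\otimes J^{\otimes(q-1)}\otimes B$ is replaced by a single $B$. Set $K^\sigma\triangleq\sum_{j=1}^mN_j$.

Each $N_j$ is symmetric and nonnegative. Its factor in position $q+j$ has zero diagonal, and all later factors are identities. Hence $N_j$ is exactly the level-$(q+j)$ part of $K^\sigma$.

**Lemma 3.** For every $\sigma$,
$$\rho(K^\sigma)\le\begin{cases}1/\kappa(b)+\sqrt{8h}\;b^{-q/2},&q\ge1,\\ 1+2\sqrt{h/(b-1)},&q=0.\end{cases}$$

*Proof:* Let $A_j\triangleq E_1\otimes\dots\otimes E_{j-1}\otimes I^{\otimes(h-j+1)}$ for $j\in\mathbb N_{h+1}$, and let $C_j\triangleq A_j-A_{j+1}$. Thus $C_j$ projects onto the nodes that first differ from $\sigma$ in digit $j$, and the $C_j$ are mutually orthogonal.

We have $N_j=A_jN_jA_j$. Also, $A_{j+1}N_jA_{j+1}=0$ because $E_jBE_j=0$. Hence
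$$N_j=C_jN_jC_j+\mathcal H(C_jN_jA_{j+1}).\tag{13}$$
The norm of a Kronecker product is the product of the norms. Here $|B|=|J|=1$ and
$$|\bar E_jB\bar E_j|=\frac{b-2}{b-1},\quad|\bar E_jBE_j|=\frac1{\sqrt{b-1}},\quad|JE_j|=\frac1{\sqrt b},\quad|J\bar E_j|=\sqrt{\frac{b-1}b}.$$

Let $q\ge1$, and expand $A_{j+1}=\sum_{l=1}^{q-1}C_{j+l}+A_{j+q}$ in (13). The resulting terms satisfy
$$|C_jN_jC_j|=\frac{b-2}{b-1},\qquad|C_jN_jC_{j+l}|=b^{-l/2},\qquad|C_jN_jA_{j+q}|=\frac{b^{-(q-1)/2}}{\sqrt{b-1}}\le\sqrt2\,b^{-q/2}.$$
For fixed $l\in\{0,\dots,q-1\}$, the matrices $C_jN_jC_{j+l}$ occupy disjoint rows and disjoint columns as $j$ varies. The norm of their sum is therefore the largest of their norms. The matrices $C_jN_jA_{j+q}$ occupy disjoint rows, so their sum has norm at most $\sqrt{2h}\,b^{-q/2}$. Consequently,
$$|K^\sigma|\le\frac{b-2}{b-1}+\frac2{\sqrt b-1}+\sqrt{8h}\,b^{-q/2},$$
and the first two terms add up to $1/\kappa(b)$.

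For $q=0$, apply the same argument directly to (13), using $|C_jN_jC_j|\le1$ and $|C_jN_jA_{j+1}|=(b-1)^{-1/2}$. ∎

**Proposition 3.** Every one-pass rule fails to certify at least one of the networks $K=K^\sigma/m$, $\sigma\in\mathbb N_b^h$. Hence $\Pi(\mathcal T_{b,h})\ge m/\max_\sigma\rho(K^\sigma)$.

*Proof:* Suppose that a rule certifies all of them, and let $\ell^\sigma_k$ be the loads given by Lm. 1(ii). The vector $\ell^\sigma_{q+j}$ is determined by the supply rates at levels $q+j-1$ and $q+j$. These are determined by $N_1,\dots,N_j$, and thus by $\sigma_1,\dots,\sigma_{j-1}$.

Let $a$ be the indicator vector of the nodes whose first $j-1$ digits agree with those of $\sigma$. By (12), $N_ja=a$. Testing $\operatorname{diag}(\ell^\sigma_{q+j})\succeq N_j/m$ on $a$ shows that the average of $\ell^\sigma_{q+j}$ over these nodes is at least $1/m$.

Now choose $\sigma$ uniformly at random. Given $\sigma_1,\dots,\sigma_{j-1}$, the vector $\ell^\sigma_{q+j}$ is fixed, and $\sigma$ is uniform on those same nodes. The load on the target therefore satisfies $\mathbb E[\ell^\sigma_{q+j,\sigma}]\ge1/m$. Summing over $j\in\mathbb N_m$ shows that some target has total load at least $1$, contradicting (4). ∎

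### D. Overall Solution

**Theorem 1.** Consider reciprocal networks, diagonal certificates and deterministic one-pass rules, as in Prob. 1. For all integers $b\ge2$ and $h\ge1$,
$$\kappa(b)\big(h-3\log_b(2h)-2\big)\ \le\ \Pi(\mathcal T_{b,h})\ \le\ \kappa(b)\,h+2,\tag{14}$$
$$\frac h{1+2\sqrt{h/(b-1)}}\ \le\ \Pi(\mathcal T_{b,h})\ \le\ h.\tag{15}$$
In particular,
$$\lim_{h\to\infty}\frac{\Pi(\mathcal T_{b,h})}h=\frac{b-1}{b+2\sqrt b},\qquad\lim_{b\to\infty}\Pi(\mathcal T_{b,h})=h.$$

*Proof:* The upper bounds follow from Prop. 1 and Co. 1. The lower bound in (15) follows from Prop. 3 and Lm. 3 with $q=0$.

For (14), let $q=\lceil3\log_b(2h)\rceil$, so that $\sqrt{8h}\,b^{-q/2}\le1/h$. If $q\ge h$, the claimed lower bound is negative. Otherwise, Prop. 3, Lm. 3 and $\kappa(b)<1$ give
$$\Pi(\mathcal T_{b,h})\ge\frac{\kappa(b)(h-q)}{1+\kappa(b)/h}\ge\kappa(b)(h-q)\Big(1-\frac1h\Big)\ge\kappa(b)(h-q-1).$$
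Since $q\le3\log_b(2h)+1$, this proves (14). ∎

**Remark 3.** The proof of Prop. 3 uses only that level-$k$ reports do not depend on higher-level links. Unlimited communication among the groups of one level would therefore leave (14) and (15) unchanged.

## V. Further Design Considerations

### A. Designing Inter-Group Interactions Only

In the design problem of [4], $h=2$, the intra-group part $K_1$ is fixed, and only $K_2$ may be reduced. In this setting, the loss can be computed exactly for each given collection of groups.

Assume $\rho(K_1)<1$. Let $G\triangleq(I-K_1)^{-1}\ge0$, and let $\Delta$ be its diagonal part. A subscript $g$ denotes the block of a level-1 group $g$. Define
$$\chi_g\triangleq\rho\big(\Delta_g^{-1/2}G_g\Delta_g^{-1/2}\big).$$
This is the largest eigenvalue of a correlation matrix, so it lies between $1$ and the group size $n_g$.

**Theorem 2.** Let $h=2$, let As. 1 hold, and fix $K_1$ with $\rho(K_1)<1$.

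(i) Let each group $g$ report (5) with $\ell_{1,i}=1-1/(\chi_gG_{ii})$. Whenever $\rho(K_1+K_2)<1$, these reports extend to a diagonal certificate after each block $(g,g')$ of $K_2$ is divided by $\sqrt{\chi_g\chi_{g'}}$.

(ii) Fix any diagonal supply rates at levels 0 and 1, any two groups $g\ne g'$, and any $0<P<\sqrt{\chi_g\chi_{g'}}$. There is a single reciprocal link $K_2$ between $g$ and $g'$ such that $\rho(K_1+K_2)<1$, but the fixed rates extend to no diagonal certificate for $K_1+K_2/P$.

*Proof:* The nonnegative matrix $GK_2$ is similar to $G^{1/2}K_2G^{1/2}$. Hence
$$\rho(K_1+K_2)<1\iff K_2\prec G^{-1}\iff\rho(GK_2)<1.\tag{16}$$

(i) Let $D$ be the diagonal matrix with blocks $D_g=(\chi_g\Delta_g)^{-1}$. From $G_g\preceq\chi_g\Delta_g$ we get $I-K_1\succeq D$, i.e., $\operatorname{diag}(\ell_1)\succeq K_1$.

Since $0\le\Delta K_2\le GK_2$, (16) gives $\mu\triangleq\rho(\Delta K_2)<1$, and $K_2\preceq\mu\Delta^{-1}$. By a diagonal congruence, the rescaled matrix $K_2'$ satisfies $K_2'\preceq\mu D$. The loads $\ell_{2,i}=\mu D_{ii}$ complete (4), because $\ell_{1,i}+\ell_{2,i}=1-(1-\mu)D_{ii}<1$.

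(ii) We may assume that the fixed rates extend to a certificate for some reciprocal inter-group matrix, since otherwise any sufficiently weak link works. By Lm. 1(ii), $D\triangleq\operatorname{diag}([d_{1,i}/\gamma_i]_i)$ satisfies $0\prec D\preceq I-K_1$. Thus
$$G_g\preceq D_g^{-1}\preceq\frac{\Delta_g}{\min_{i\in g}D_{ii}G_{ii}},$$
so some $i\in g$ has $D_{ii}G_{ii}\le1/\chi_g$. Choose $j\in g'$ in the same way, and set
$$K_2=\omega\,\mathcal H(\mathbf e_i\mathbf e_j^\top),\qquad\omega=\frac P{\sqrt{\chi_g\chi_{g'}G_{ii}G_{jj}}}.$$
As $G_{ij}=0$, we have $\rho(GK_2)=\omega\sqrt{G_{ii}G_{jj}}<1$. By (16), $\rho(K_1+K_2)<1$.

A certificate for $K_1+K_2/P$ would give $K_2/P\prec D$ by Lm. 1(ii). This is impossible, because $\omega/P\ge\sqrt{D_{ii}D_{jj}}$. ∎

### B. Sparse Supply Rates

A group can avoid all loss by reporting its entire transmission matrix, as the supply rates of [3] do. Much less suffices, by the following theorem of Batson, Spielman and Srivastava [16].

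Let $s>1$ and $\beta\triangleq\big(\frac{\sqrt s-1}{\sqrt s+1}\big)^2$. For every weighted graph Laplacian $L$ on $n_g$ vertices, there is a weighted Laplacian $L'$ with at most $\lceil s(n_g-1)\rceil$ edges such that $\beta L\preceq L'\preceq L$.

**Proposition 4.** Let $\epsilon\in(0,1]$ and $s=(1+4h/\epsilon)^2$. Allow each group $g$ to report a supply rate $x^\top u-x^\top\Gamma_g^{1/2}Q\,\Gamma_g^{1/2}x$, where $Q$ is symmetric with at most $\lceil s(n_g-1)\rceil$ nonzero entries above the diagonal. Then a single pass certifies every reciprocal network with $R_0<e^{-\epsilon}$.

*Proof:* Let $Q_k$ be the block diagonal matrix of level-$k$ reports, with $Q_0=I$. The analogue of (3), with unit multipliers, holds if $Q_k\preceq Z_k\triangleq Q_{k-1}-K_k$. We also need $Q_h\succ0$. Note that $\beta^h\ge\exp(-4h/(\sqrt s-1))=e^{-\epsilon}$.

We maintain that $Q_k$ has nonpositive off-diagonal entries and that
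$$Q_k\succeq\beta^kI-\sum_{j=1}^{k}\beta^{k-j+1}K_j.$$
If this holds at level $k-1$, then
$$Z_k\succeq\beta^{k-1}I-\sum_{j=1}^{k}\beta^{k-j}K_j\succeq(\beta^{k-1}-R_0)I\succ0,$$
because the sum lies entrywise between $0$ and $K$. Hence $Y\triangleq\operatorname{diag}(Z_k^{-1}\mathbf 1)\succ0$, and $L\triangleq YZ_kY-Y$ is a Laplacian.

Each group sparsifies its block of $L$. The matrix $Q_k\triangleq Y^{-1}(L'+Y)Y^{-1}$ has the required sparsity and signs, and it satisfies $0\prec\beta Z_k\preceq Q_k\preceq Z_k$. This completes the induction. ∎

### C. Necessity of Reciprocity

**Proposition 5.** Without As. 1, every one-pass rule on $\mathcal T_{2,2}$ fails to certify some network with $R_0=0$.

*Proof:* Take the groups $\{1,2\}$ and $\{3,4\}$ with no internal links. Let the only nonzero entries of $M$ be $M_{31}=M_{24}=\omega$. Then $R_0=0$, and the rates $S_{1,i}$ do not depend on $\omega$.

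Suppose that the rule succeeds for all $\omega>0$, and let $p,p'$ be the level-2 multipliers of the two groups. Put $z=2\max_i\gamma_i$, so that $S_{1,i}(z,1)>0$ by (6). Evaluate (3) at $k=2$ and $u=0$, with $x=(z/\omega,0,1,0)$ and then $x=(0,1,0,z/\omega)$. This gives
$$p'S_{1,3}(z,1)<p\,|X^{22}_{1,1}|\frac{z^2}{\omega^2},\qquad p\,S_{1,2}(z,1)<p'\,|X^{22}_{1,4}|\frac{z^2}{\omega^2}.$$
Multiplying these inequalities cancels $pp'$, and the result is false for large $\omega$. ∎

## VI. Numerical Illustration

The following values are evaluations of the formulas above. The first is the asymptotic price per level.

| $b$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| $\kappa(b)$ | 0.207 | 0.375 | 0.533 | 0.686 | 0.825 |

For a million nodes arranged with $b=100$ and $h=3$, (15) gives $2.22\le\Pi\le3$. Every one-pass rule then fails on some reciprocal network with $R_0\le0.45$. For a binary hierarchy of similar size ($h=20$), Alg. 1 guarantees a factor below $6.15$, whereas the simple rule of Co. 1 guarantees only $20$.

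For Th. 2, consider a homogeneously mixing group whose block of $K_1$ is $R_g\mathbf 1\mathbf 1^\top/n_g$. It has $\chi_g=1/(1-R_g+R_g/n_g)$. With $n_g=7$ and $R_g=0.9$, this equals $4.375$. Contacts between two such groups may thus have to be cut to less than a quarter of a level that is already safe.

## VII. Conclusion

For reciprocal SIS networks with diagonal supply rates, forgoing iteration between levels has a cost that no deterministic local rule can avoid. On complete $b$-ary hierarchies, the required safety factor grows linearly with the depth, with slope exactly $(b-1)/(b+2\sqrt b)$, and Alg. 1 attains this slope. The cost can be removed by sending one vector down the hierarchy (Co. 1), or made small by sparse non-diagonal reports (Prop. 4).

Two questions remain open. The first is whether the logarithmic term in (14) is necessary. The second is the coefficient of $\ln n$ for the worst hierarchy on $n$ nodes, which our results place between $\kappa(2)/\ln2\approx0.299$ and $1/\pi\approx0.318$.
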